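# A short proof of the Donato–Villanacci theorem on variational inequalities and maximal elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donato and Villanacci gave conditions under which the maximal elements of a preference on a subset of a Euclidean space exist and are exactly the solutions to a generalized variational inequality. We prove their theorem in full from Brouwer's theorem and basic facts on convex sets. The key observation is that, on a convex constraint set, the variational inequality is itself a maximal problem, for the preference $x\mapsto \operatorname{Int}\operatorname{conv}(P(x)\cup\{x\})$. No continuity property of the operator and no existence theorem for variational inequalities is needed, and some of the original assumptions can be dropped. The same observation shortens the proof of their existence theorem for exchange economies.

**Keywords:** Maximal element, Generalized variational inequality, Non-ordered preferences, Brouwer's theorem, Exchange economy.

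**JEL Classification:** C61, C62, D11, D51.

## 1 Introduction

The purpose of this paper is to give a short proof of the main result of Donato and Villanacci [6], namely their Proposition 36 together with the two implications in their Proposition 31. All numbers refer to the working paper version of [6].

An individual whose preferences may be incomplete or intransitive is described by the sets $P(x)$ of alternatives strictly better than $x$. A feasible $x$ is maximal when $P(x)$ contains nothing feasible. The variational approach, followed in [10], [6] and [5], looks for such points among the solutions to a variational inequality. Its operator $G(x)$ is the convex hull of the unit normals to $P(x)$ at $x$.

It is shown in [6] that the two problems have the same, nonempty, set of solutions under the following conditions:

- the constraint set is nonempty, compact and convex;
- $P$ is lower semicontinuous, convex valued, irreflexive and locally nonsatiated, and has a weak openness property;
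- one of two nondegeneracy conditions holds.

The proof studies $G$. It shows that the normal cones are pointed, that $0\notin G(x)$ at feasible non-maximal points, and that $G$ is compact valued and upper semicontinuous. It then calls on an existence theorem for set-valued variational inequalities.

We show that all these steps can be avoided. For a convex constraint set $K$, a point $x\in K$ solves the variational inequality if and only if $K$ misses the open convex set
$$Q(x)=\operatorname{Int}\operatorname{conv}\big(P(x)\cup\{x\}\big).$$
If $K$ met $Q(x)$ for every $x\in K$, an explicit weighted average would be a continuous map from $K$ to $K$ without fixed points. This gives existence. The two inclusions between the solution sets then take a few lines each.

The tools are classical, and we indicate their sources in Sections 3 and 5. We have not found the above equivalence, or this use of it, in earlier work.

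Section 2 contains the theorem and its whole proof, and Section 3 compares it with earlier proofs. Section 4 treats exchange economies, and Section 5 discusses the related literature. The Appendix states the textbook facts we use.

## 2 Maximal elements and the associated Variational Inequality

Let $K\subseteq X\subseteq\mathbb R^C$, with $C\ge 1$, and let $P:X\rightrightarrows X$. Here $X$ is the choice set and $K$ is the constraint set. The symbols $\operatorname{Int}$ and $\operatorname{Cl}$ always refer to the topology of $\mathbb R^C$. We write $S$ for the unit sphere and $[w,z)=\{(1-t)w+tz:0\le t<1\}$.

**Definition 1** *The set of maximal elements is $M(K,P)=\{x\in K: P(x)\cap K=\varnothing\}$.*

**Definition 2** *For $x\in X$, let*
$$N(x)=\{u\in\mathbb R^C:\langle u,z-x\rangle\le 0\ \text{ for all } z\in P(x)\},\qquad G(x)=\operatorname{conv}(N(x)\cap S).$$
*We denote by $GVI(K,P)$ the set of $x\in K$ for which there is $g\in G(x)$ such that*
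$$\langle g,y-x\rangle\ge 0\quad\text{for all } y\in K. \tag{1}$$

We keep the labels of [6] in the list below. The two conditions marked with $\circ$ are the weaker ones that we actually use.

**Assumptions**

- **(i.1)** $K$ is convex.
- **(i.2)** $K^\perp=\{0\}$, that is, no nonzero linear functional is constant on $K$.
- **(i.2\*)** $K$ is nonempty.
- **(i.2\*\*)** $K\subseteq\operatorname{Int}X$.
- **(i.2°)** $K$ lies in no supporting hyperplane of $X$: there are no $u\ne0$ and $\alpha\in\mathbb R$ with $\langle u,\cdot\rangle\le\alpha$ on $X$ and $\langle u,\cdot\rangle=\alpha$ on $K$.
- **(i.3)** $K$ is compact.
- **(ii)** $P$ is lower semicontinuous: if $x_k\to x$ in $X$ and $z\in P(x)$, there are $z_k\in P(x_k)$, for $k$ large, with $z_k\to z$.
- **(iii)** If $z\in P(x)$ and $w\in X\setminus\{z\}$, then $[w,z)$ meets $P(x)$.
- **(iv)** Every $P(x)$ is convex.
- **(v)** $x\notin P(x)$ for all $x\in X$.
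- **(v°)** $x\notin\operatorname{conv}P(x)$ for all $x\in X$.
- **(vi)** Every $P(x)$ is nonempty.
- **(vii\*)** Every $P(x)$ contains a point $z$ such that $[w,z)$ meets $P(x)$ for all $w\in\mathbb R^C\setminus\{z\}$.
- **(viii)** $x\in\operatorname{Cl}P(x)$ for all $x\in X$ (local nonsatiation).

**Remark 3** *Assumptions (iv) and (v) imply (v°). Assumption (i.2) implies (i.2°). So does $K\cap\operatorname{Int}X\neq\varnothing$, since a nonzero linear functional has no maximum at an interior point. Unlike the definition in [6], our (ii) allows empty values.*

**Theorem 4**

1. *Under (i.1), (i.2\*), (i.3), (ii) and (v°), $\ GVI(K,P)\ne\varnothing$.*
2. *Under (i.2°) and (iii), $\ GVI(K,P)\subseteq M(K,P)$.*
3. *Under (i.1), (iv) and (viii), $\ M(K,P)\subseteq GVI(K,P)$.*

By Remark 3, Theorem 4 contains the following statements. In part 1 the case $K=\varnothing$ is trivial.

**Corollary 5** *([6], Propositions 31 and 36)*

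1. *Assume (iii), (iv), (v), and either (vii\*) and (i.2), or (vi) and (i.2\*\*). Then $GVI(K,P)\subseteq M(K,P)$.*
2. *Assume (i.1), (i.2\*), (iv) and (viii). Then $M(K,P)\subseteq GVI(K,P)$.*
3. *Assume (i.1), (i.2\*), (i.3), (ii), (iv), (v) and (vi). Then $GVI(K,P)\neq\varnothing$.*
4. *Under the assumptions of 1 and 3, $\varnothing\ne GVI(K,P)\subseteq M(K,P)$. If (viii) also holds, the two sets are equal.*

The proof of Theorem 4 rests on one definition and two short propositions.

**Definition 6** *For $x\in X$, let $D(x)=\operatorname{conv}(P(x)\cup\{x\})$ and $Q(x)=\operatorname{Int}D(x)$.*

**Proposition 7** *Let $K$ be convex and $x\in K$. Then $x\in GVI(K,P)$ if and only if $Q(x)\cap K=\varnothing$.*

**Proof.** For $u\in N(x)\cap S$, the function $\langle u,\cdot-x\rangle$ is nonpositive on $D(x)$, hence negative on $Q(x)$. Therefore $\langle g,\cdot-x\rangle$ is negative on $Q(x)$ for every $g\in G(x)$, and (1) implies $Q(x)\cap K=\varnothing$.

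Conversely, let $Q(x)\cap K=\varnothing$. If $Q(x)$ is empty, then $D(x)$ lies in a hyperplane through $x$. Both unit normals to it belong to $N(x)$, so $g=0$ is in $G(x)$ and satisfies (1).

If $Q(x)$ is nonempty, separate it from $K$. Since $D(x)\subseteq\operatorname{Cl}Q(x)$, we get $g\in S$ with
$$\langle g,z\rangle\le\langle g,y\rangle\quad\text{for all } z\in D(x),\ y\in K .$$
The choice $y=x$ gives $g\in N(x)\cap S$, and the choice $z=x$ gives (1). ■

**Proposition 8** *Under (v°), $x\notin Q(x)$ for all $x\in X$. Under (ii), the set $\{x\in X:y\notin Q(x)\}$ is closed in $X$ for all $y\in\mathbb R^C$.*

**Proof.** By the supporting hyperplane theorem (Proposition 16.4), $y\notin Q(x)$ if and only if there is $u\in S$ with
$$\langle u,z-y\rangle\le0\quad\text{for all } z\in P(x)\cup\{x\}. \tag{2}$$
Under (v°), the same theorem applied to $P(x)$ gives such a $u$ for $y=x$.

Now assume (ii), let $x_k\to x$ in $X$, and let $u_k\in S$ satisfy (2) at $x_k$. Along a subsequence, $u_k\to u\in S$. Every $z\in P(x)\cup\{x\}$ is a limit of points $z_k\in P(x_k)\cup\{x_k\}$. Hence $u$ satisfies (2) at $x$. ■

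**Proof of Theorem 4.**

**1.** For $y\in K$, let $F(y)=\{x\in K:y\notin Q(x)\}$. By Proposition 8, this set is compact and contains $y$. By Proposition 7, $GVI(K,P)=\bigcap_{y\in K}F(y)$.

If this intersection is empty, then so is $F(y_1)\cap\dots\cap F(y_m)$ for some $y_1,\dots,y_m\in K$. With $d_j(x)=\operatorname{dist}(x,F(y_j))$, the formula
$$f(x)=\frac{\sum_j d_j(x)\,y_j}{\sum_j d_j(x)}$$
then defines a continuous map $f:K\to K$. A weight $d_j(x)$ is positive only if $y_j\in Q(x)$, and $Q(x)$ is convex. So $f(x)\in Q(x)$, whereas $x\notin Q(x)$. Thus $f$ has no fixed point, contrary to Brouwer's theorem.

**2.** Let $x\in K$ satisfy (1) with $g=\sum_i\lambda_iu_i$, where $\lambda_i>0$ and $u_i\in N(x)\cap S$. Put $\ell_i=\langle u_i,\cdot-x\rangle$. By (1),
$$\text{if } y\in K \text{ and } \ell_i(y)\le0 \text{ for all } i,\ \text{ then } \ell_i(y)=0 \text{ for all } i. \tag{3}$$
Suppose that $z\in P(x)\cap K$. Each $\ell_i$ is nonpositive on $P(x)$, so $\ell_i(z)=0$ by (3).

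If $\ell_i(w)>0$ for some $i$ and some $w\in X$, then $w\neq z$ and $\ell_i$ is positive on $[w,z)$. This segment then misses $P(x)$, contrary to (iii). Hence every $\ell_i$ is nonpositive on $X$ and, by (3), vanishes on $K$. This contradicts (i.2°).

**3.** By (iv) and (viii), $D(x)\subseteq\operatorname{Cl}P(x)$. Therefore $Q(x)\subseteq\operatorname{Int}\operatorname{Cl}P(x)=\operatorname{Int}P(x)\subseteq P(x)$, and Proposition 7 applies. ■

## 3 Comparison with earlier Variational Inequality proofs

The closest works we know are [6], Bueno, Cotrina and García [5], and Sultana and Valecha [13]. The argument in [5] is the shortest of these, but it treats only continuous relations on the whole space. The paper [14] works in Banach spaces with a different operator and different continuity assumptions, and we do not recover its results.

### 3.1 Sufficient conditions for maximality

In [6] one first proves that $N(x)$ is pointed (Proposition 33), and then that $0\notin G(x)$ (Propositions 34 and 35). The two nondegeneracy conditions are then treated separately. Theorem 4.2 replaces all this with one argument, which uses none of (iv), (v), (vi) and (vii\*).

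The idea of testing (1) against the individual normals $u_i$ appears in [5, Proposition 3.11], for open preferred sets. We combine it with (iii) to pass from $P(x)$ to the whole of $X$. This also identifies the exact nondegeneracy condition.

**Remark 9** *Suppose that (i.2°) fails, with $u\in S$. Then, whatever $P$ is, $g=u$ belongs to $G(x)$ and satisfies (1) at every $x\in K$. So $GVI(K,P)=K$, and the conclusion of Theorem 4.2 holds only if every point of $K$ is maximal. This accounts for the example of Aussel [1] discussed in [6, Section 6.3], and for the one in [5, Remark 3.10].*

### 3.2 Necessary conditions for maximality

The separation step in Proposition 7 is the one used for necessity in [6, Proposition 31.2]. The difference is that we apply it to $Q(x)$ instead of $P(x)$. It then requires no nonsatiation, and it serves for existence as well.

### 3.3 Existence conditions

The proofs in [5], [6] and [13] have the same four steps:

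1. $N$ has a closed graph.
2. $N\cap S$ has nonempty values.
3. Taking convex hulls gives a compact valued, upper semicontinuous operator.
4. A general existence theorem for set-valued variational inequalities applies to that operator.

The third step is done by Carathéodory's theorem in [6], and by a general theorem on convex hulls of set-valued functions in [5].

Proposition 8 costs as much as the first two steps, and its limit argument is that of [6, Proposition 28]. The third step disappears. The fourth is replaced by Brouwer's theorem for the displayed map $f$, together with the separation that necessity requires anyway.

Three ingredients come from elsewhere. The weighted average is the standard argument behind the theorems of Fan [7] and Browder [4]; see [15] for its use with maximal elements. Adjoining $x$ to $P(x)$ is the augmentation of Gale and Mas-Colell [8]. The stability of interior points of lower semicontinuous convex valued maps, which underlies Proposition 8, is also known; see [12, Theorem 5.9] and [16].

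**Remark 10** *Corollary 5.4 implies Brouwer's theorem, so a tool of that strength is unavoidable. Let $K$ be nonempty, compact and convex, and let $f:K\to K$ be continuous without fixed points. Let $\pi$ be the nearest point projection of $X=\mathbb R^C$ onto $K$, and set*
$$P(x)=\{z:\|z-f(\pi(x))\|<\|x-f(\pi(x))\|\}.$$
*Then (i.2\*\*) and (ii)–(vi) hold, but $f(x)\in P(x)\cap K$ for all $x\in K$.*

## 4 Equilibria in an exchange economy

### 4.1 The model and the statement

There are $C$ goods and $H$ households. Household $h$ has a consumption set $X_h\subseteq\mathbb R^C$, an endowment $e_h$, and preferences $P_h:X\rightrightarrows X_h$, where now $X=X_1\times\dots\times X_H$. Write
$$\beta_h(p)=\{y\in X_h:\langle p,y-e_h\rangle\le0\},\qquad \zeta(x)=\sum_h(x_h-e_h).$$

**Definition 11** *An equilibrium is a pair $(x,p)\in X\times\mathbb R^C$ such that $\zeta(x)=0$ and, for all $h$, $x_h\in\beta_h(p)$ and $P_h(x)\cap\beta_h(p)=\varnothing$.*

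**Assumptions.** For all $h$ and all $x\in X$:

- **(E1)** $X_h$ is closed, convex and bounded below, and $e_h\in\operatorname{Int}X_h$.
- **(E2)** $P_h$ is lower semicontinuous, $P_h(x)\ne\varnothing$, and $x_h\notin\operatorname{conv}P_h(x)$.
- **(E3)** If $z\in P_h(x)$ and $w\in X_h\setminus\{z\}$, then $[w,z)$ meets $P_h(x)$.

**Theorem 12** *Under (E1)–(E3), there is an equilibrium with $\|p\|=1$.*

### 4.2 Two preliminary results

Let $Q_h(x)=\operatorname{Int}\operatorname{conv}(P_h(x)\cup\{x_h\})$, a convex subset of $X_h$.

**Proposition 13** *Assume (E1)–(E3).*

1. *$x_h\notin Q_h(x)$, and $\{x\in X:y\in Q_h(x)\}$ is open in $X$ for every $y$.*
2. *If a convex set $K\subseteq X_h$ contains $x_h$ and $e_h$ and misses $Q_h(x)$, then it misses $P_h(x)$.*
3. *$Q_h(x)\neq\varnothing$.*

**Proof.** Part 1 is proved as Proposition 8, with $P_h(x)\cup\{x_h\}$ in (2).

For part 2, fix the consumption $x_{-h}$ of the other households. Apply Proposition 7 and Theorem 4.2 to the preference $y\mapsto P_h(y,x_{-h})$ on $X_h$. Assumption (i.2°) holds because $e_h\in K\cap\operatorname{Int}X_h$.

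Part 3 follows from part 2 with $K=X_h$, since $P_h(x)\neq\varnothing$. ■

The next result is the known several-agent form of the weighted average argument.

**Proposition 14** *Let $W=W_0\times\dots\times W_H$ be a product of nonempty compact convex subsets of Euclidean spaces. For each $i$, let $T_i:W\rightrightarrows W_i$ be convex valued. Suppose that $w_i\notin T_i(w)$ for all $w$, and that $\{w:y\in T_i(w)\}$ is open in $W$ for all $y\in W_i$. Then at some $w$ all the sets $T_i(w)$ are empty.*

**Proof.** Otherwise, by compactness, there are finitely many indices $i_j$ and points $y_j\in W_{i_j}$ such that the nonempty closed sets $F_j=\{w:y_j\notin T_{i_j}(w)\}$ have no common point. Let $d_j(w)=\operatorname{dist}(w,F_j)$, and let $w^j$ be $w$ with its component $i_j$ replaced by $y_j$.

The continuous map $w\mapsto\sum_jd_j(w)w^j/\sum_jd_j(w)$ from $W$ to $W$ has a fixed point $w$. At that point,
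$$\sum_{j:\,i_j=i}d_j(w)(y_j-w_i)=0\quad\text{for every } i.$$
For some $i$ these weights are not all zero. Then $w_i$ is a convex combination of points of $T_i(w)$, a contradiction. ■

### 4.3 Proof of existence

**Proof of Theorem 12.** Since the sets $X_h$ are bounded below, there is $r$ such that $\|x_h\|<r$ for all $h$ whenever $x\in X$ and $\zeta(x)=0$. Let $W_0$ be the closed unit ball, and let $W_h=\{y\in X_h:\|y\|\le r\}$, which contains $e_h$. Put
$$b_h(p,y)=\langle p,y-e_h\rangle-(1-\|p\|).$$
For $(p,x)\in W$, define
$$T_0(p,x)=\{q\in W_0:\langle q-p,\zeta(x)\rangle>0\},$$
$$T_h(p,x)=\begin{cases}\{y\in W_h:b_h(p,y)<b_h(p,x_h)\}&\text{if } b_h(p,x_h)>0,\\[2pt] \{y\in W_h\cap Q_h(x):b_h(p,y)<0\}&\text{otherwise.}\end{cases}$$

These sets are convex, $p\notin T_0(p,x)$ and $x_h\notin T_h(p,x)$. A point $y\in W_h$ belongs to $T_h(p,x)$ exactly when
$$b_h(p,x_h)>\max\{0,b_h(p,y)\}\qquad\text{or}\qquad\big(y\in Q_h(x)\ \text{ and }\ b_h(p,y)<0\big).$$
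By Proposition 13.1, this is an open condition on $(p,x)$. So is $q\in T_0(p,x)$. Proposition 14 therefore gives $(p,x)$ at which all these sets are empty.

*Step 1. Markets clear.* We have $b_h(p,x_h)\le0$, for otherwise $e_h\in T_h(p,x)$. Summing over $h$ and using $T_0(p,x)=\varnothing$, we get
$$\|\zeta(x)\|\le\langle p,\zeta(x)\rangle\le H(1-\|p\|).$$
If $\zeta(x)\ne0$, the first inequality forces $\|p\|=1$, and the second gives a contradiction. Hence $\zeta(x)=0$, and $\|x_h\|<r$ for all $h$.

*Step 2. $b_h(p,\cdot)\ge0$ on $Q_h(x)$.* Suppose that $y\in Q_h(x)$ and $b_h(p,y)<0$. Then $[y,x_h)\subseteq Q_h(x)$, and $b_h(p,\cdot)$ is negative on this segment. Its points close to $x_h$ lie in $W_h$, hence in $T_h(p,x)$, which is impossible.

*Step 3. $\|p\|=1$.* Since $Q_h(x)\neq\varnothing$, we have $x_h\in\operatorname{Cl}Q_h(x)$. Steps 1 and 2 then give $b_h(p,x_h)=0$ for all $h$. Summing, $H(1-\|p\|)=\langle p,\zeta(x)\rangle=0$. In particular $x_h\in\beta_h(p)$.

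*Step 4. Maximality.* By Steps 2 and 3, $\langle p,\cdot-e_h\rangle$ is nonnegative on the open set $Q_h(x)$. Since $p\ne0$, it is positive there. So $\beta_h(p)$ misses $Q_h(x)$, and by Proposition 13.2 it misses $P_h(x)$. ■

## 5 Comparison with earlier exchange economy results

### 5.1 Variational Inequality literature

Theorem 12 contains [6, Proposition 53], which also requires convex values and (vii\*). The proof in [6] transfers the assumptions to augmented preferences, establishes five properties of a truncated budget map, and applies an existence theorem for quasi-variational inequalities. None of these steps is needed above.

### 5.2 Economic literature

The statement of Theorem 12 is not new. It is the theorem of Gourdel [9], in the form reported in [6, Proposition 58], where it is noted that the variational approach had not reached that generality.

The price-setting agent and the two-case form of $T_h$ follow Gale and Mas-Colell [8]. The term $1-\|p\|$ and condition (E3) are due to Bergstrom [2]. What we add is the passage from $P_h$ to $Q_h$ and back, in Proposition 13. It makes the elementary Proposition 14 sufficient, although $P_h$ is only lower semicontinuous and need not have open values.

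## 6 Appendix: the textbook results used

**Theorem 15** *(Brouwer; see [3, Chapter 6]) A continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.*

**Proposition 16** *(See [11, Sections 6 and 11]) Let $A,B\subseteq\mathbb R^C$ be convex.*

1. *$\operatorname{Int}A$ is convex and equals $\operatorname{Int}\operatorname{Cl}A$. If $a\in\operatorname{Int}A$ and $b\in A$, then $[a,b)\subseteq\operatorname{Int}A$. In particular, $A\subseteq\operatorname{Cl}\operatorname{Int}A$ when $\operatorname{Int}A\ne\varnothing$.*
2. *If $\operatorname{Int}A=\varnothing$, then $A$ lies in a hyperplane.*
3. *If $A$ and $B$ are nonempty and disjoint, there is $u\in S$ with $\langle u,a\rangle\le\langle u,b\rangle$ for all $a\in A$ and $b\in B$.*
4. *For any $E\subseteq\mathbb R^C$ and $y\in\mathbb R^C$, we have $y\notin\operatorname{Int}\operatorname{conv}E$ if and only if there is $u\in S$ with $\langle u,z-y\rangle\le0$ for all $z\in E$.*
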